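# ON THE BOUNDEDNESS AND CONTINUITY OF LOCAL TIMES OF MARKOV PROCESSES WITHOUT SYMMETRY

Claude

*Autonomous unpublished manuscript*

Nishiyama [*Ann. Probab.* **35** (2007) 1194–1200] gave sufficient conditions for a countable class of martingales with infinitely many jumps to be bounded and to converge weakly. This note gives necessary and sufficient conditions for the class formed by the centered local times of a recurrent Markov process, on an index set of finite intrinsic diameter. They follow from a two-sided maximal inequality with universal constants. The same inequality settles the problem of joint continuity for Borel right processes all of whose points are regular, with no assumption of symmetry, duality or recurrence: the local times have a jointly continuous version if and only if Talagrand's functional of a hitting time metric vanishes locally. When that metric is continuous, the same condition characterizes the continuity of the associated permanental processes.

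**1. Introduction.** This note concerns the converse of the boundedness and tightness criteria of Nishiyama [12, 13] for one class of martingales. Those papers study processes

$$X_t^\psi=W^\psi*(\mu-\nu)_t,\qquad t\in\mathbb R_+,\ \psi\in\Psi,$$

where $\mu$ is an integer-valued random measure with compensator $\nu$. In [13] the index set is countable and $\nu$ may have infinite mass on compact time intervals. Theorem 2.6 there derives boundedness from a finite quadratic modulus and a finite entropy integral. The quadratic modulus involves suprema of the integrands, since in the presence of jumps the variances of $X^\psi-X^\phi$ do not in general decide whether $X$ is bounded.

Excursion theory provides a basic example of this setting. Let $L^\psi$ be the local time of a recurrent Markov process at the point $\psi$, and let $\tau$ be the inverse local time at a point $o$. Let $\mu$ be the point process of excursions from $o$, and let $W^\psi$ be the local time that an excursion accumulates at $\psi$. With a suitable normalization,

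$$(1)\qquad X_t^\psi=L^\psi_{\tau(t)}-t .$$

If $o$ is instantaneous, then $\mu$ has infinitely many points in every time interval. We show that for this class the variances do decide boundedness and weak convergence, exactly as for a Gaussian process.

The main consequence concerns an older question, namely when local times are jointly continuous. Getoor and Kesten [8] gave a sufficient condition in terms of hitting times. For Lévy processes the question was settled by Barlow and Hawkes [1–3], and for strongly symmetric processes by Marcus and Rosen [9], who used Dynkin's isomorphism theorem. Without symmetry, majorizing measure conditions were shown to be sufficient by Eisenbaum and Kaspi [6] and by Marcus and Rosen [10]. The problem of a necessary and sufficient condition is recorded as open in [6], and we are not aware of a later solution. The isomorphism theorems then involve permanental processes [7] instead of Gaussian ones, and the lower bounds for these in [11] require additional conditions on the kernel. Theorem 2.5 below solves the problem.

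What is new here is the lower bound. The upper bounds are essentially known from [1, 6, 10], and we include their short proofs. The lower bound rests on one observation: even without symmetry, the mean local time at $x$ before hitting a set $A$ dominates the squared distance from $x$ to the *convex hull* of $A$ in a certain Euclidean space. Maurey's lemma [14] then extracts, from any separated set, many points with long holding times. Conditionally gamma variables were already used for lower bounds in [11]. To pass from one scale to all scales we use Talagrand's partitioning theorem [16].

Section 2 states the maximal inequality, the criteria for boundedness and continuity, and two corollaries. All proofs are in the Appendix.

**2. Results.** The letters $c$ and $C$ denote positive universal constants, which may change from line to line. The notation "$\lesssim$" stands for inequality up to such a constant.

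DEFINITION 2.1. For a finite metric space $(T,d)$, put

$$\gamma(T,d)=\inf\max_{x\in T}\sum_{n\ge0}2^{n/2}\operatorname{diam}\Pi_n(x).$$

The infimum is over nested partitions $\Pi_n$ of $T$ with $|\Pi_0|=1$ and $|\Pi_n|\le2^{2^n}$, and $\Pi_n(x)$ is the cell containing $x$. For an arbitrary metric space, $\gamma(T,d)$ is the supremum of this quantity over finite subsets.

This is Talagrand's $\gamma_2$ functional. It increases with $T$ and dominates the diameter. In a bounded space, a finite union of sets with finite $\gamma$ has finite $\gamma$. The majorizing measure theorem [16] says that $\gamma(T,d)\lesssim E\sup_TG\lesssim\gamma(T,d)$ for a centered Gaussian process $G$ on a countable set $T$ with $E(G_x-G_y)^2=d^2(x,y)$.

Let $Y$ be a Borel right process on a separable metric space $S$, possibly with finite lifetime. Put $T_x=\inf\{s>0:Y_s=x\}$. A point $x$ is *regular* if $P^x(T_x=0)=1$. It then carries a continuous local time $L^x$, unique up to a constant factor, and $L^x_s>0$ exactly when $s>T_x$; see Section V.3 of [4]. We distinguish a recurrent case and a general case.

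*Case* R. The set $\Psi$ is countable and consists of at least two regular points, with $P^x(T_y<\infty)=1$ for all $x,y\in\Psi$. The process starts from $o\in\Psi$, and $\tau(t)=\inf\{s:L^o_s>t\}$. The local times are normalized by $E^oL^x_{\tau(1)}=1$.

*Case* G. Every point of $S$ is regular. A number $q>0$ is fixed, and $q=0$ is also allowed if $E^xL^x_\infty<\infty$ for all $x$. The local times are normalized by $E^x\int_0^\infty e^{-qs}\,dL^x_s=1$.

DEFINITION 2.2. In Case R, define $X$ by (1), and put

$$d^2(x,y)=E^xL^x_{T_y},\qquad D=\operatorname{diam}(\Psi,d),\qquad\gamma=\gamma(\Psi,d).$$

In Case G, put $h(x,y)=E^x[e^{-qT_y};T_y<\infty]$ and

$$\rho^2(x,y)=1-h(x,y)h(y,x),\qquad\gamma_x=\inf\{\gamma(U,\rho):U\text{ is a neighborhood of }x\}.$$

We shall see that $d$ is a metric and that $E(X^x_t-X^y_t)^2=2t\,d^2(x,y)$. It is the metric used in [6]. The function $\rho$ is the one used in [8]. It is a metric because $h(x,z)\ge h(x,y)h(y,z)$.

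The first theorem is the two-sided maximal inequality.

**THEOREM 2.3.** *Consider Case* R, *and suppose that $D<\infty$.*

(i) *If $u\ge1$ and $t\ge36u^2D^2$, then with probability at least $1-2e^{-u^2}$,*

$$c\gamma-6uD\le\sup_{x\in\Psi}\sqrt{L^x_{\tau(t)}}-\sqrt t\le C(\gamma+uD).$$

(ii) *If $t\ge D^2$, then*

$$\sqrt t\,\gamma+\gamma^2\lesssim E\sup_{x\in\Psi}X^x_t\le E\sup_{s\le t}\sup_{x\in\Psi}|X^x_s|\lesssim\sqrt t\,\gamma+\gamma^2 .$$

(iii) *For any $t_0>0$, the process $X$ belongs to $\ell^\infty([0,t_0]\times\Psi)$ almost surely if and only if $\gamma<\infty$.*

Applied on small neighborhoods, the inequality determines the oscillation of local times up to a universal factor.

**THEOREM 2.4.** *Consider Case* G, *and suppose that $\rho$ is continuous. Let $\Psi$ be a countable dense subset of $S$, and let $x,z\in S$. Then, $P^z$-almost surely, for all $s>T_x$,*

$$c\gamma_x\le\limsup_{y\to x,\ y\in\Psi}\Big(\sqrt{L^y_s}-\sqrt{L^x_s}\Big)\le\limsup_{y\to x,\ y\in\Psi}\Big|\sqrt{L^y_s}-\sqrt{L^x_s}\Big|\le C\gamma_x .$$

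*Here $y=x$ is allowed. In particular, after $T_x$ the local times are unbounded near $x$ if $\gamma_x=\infty$, and have a bounded discontinuity at $x$ if $0<\gamma_x<\infty$.*

By a *jointly continuous version* we mean a process $\hat L$ with continuous paths on $\mathbb R_+\times S$ such that $\hat L^x=L^x$ $P^z$-almost surely, for all $x,z\in S$.

**THEOREM 2.5.** *In Case* G, *the local times have a jointly continuous version if and only if $\gamma_x=0$ for every $x\in S$.*

We next return to weak convergence. That the Gaussian condition yields continuity and a central limit theorem goes back to [6]. The new point is that continuity of the local times forces the other three properties.

COROLLARY 2.6. *Consider Case* R, *with $(\Psi,d)$ totally bounded, and let $t_0>0$. The following are equivalent.*

(a) *The map $x\mapsto X^x_1$ is uniformly $d$-continuous, almost surely.*

(b) *$\lim_{\delta\downarrow0}\sup_{x\in\Psi}\gamma(B(x,\delta),d)=0$, where $B(x,\delta)$ is the closed $d$-ball in $\Psi$.*

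(c) *The processes $(t,x)\mapsto n^{-1/2}X^x_{nt}$ converge weakly in $\ell^\infty([0,t_0]\times\Psi)$ to a tight Gaussian limit.*

(d) *The centered Gaussian process with $G_o=0$ and $E(G_x-G_y)^2=d^2(x,y)$ has uniformly $d$-continuous paths, almost surely.*

Total boundedness is itself necessary for (c); see Example 1.5.10 of [17].

In Case G, for each $\alpha>0$ there is a nonnegative process $\theta$ on $S$ such that, for finite $V\subset S$ and $\lambda_x\ge0$,

$$E\exp\Big(-\sum_{x\in V}\lambda_x\theta_x\Big)=\det(I+H\Lambda)^{-\alpha},\qquad H=(h(x,y))_{x,y\in V},\quad\Lambda=\operatorname{diag}(\lambda_x).$$

It is called the $\alpha$-permanental process with kernel $h$; see [7]. Other normalizations of the potential density multiply $\theta$ by a deterministic function.

COROLLARY 2.7. *Consider Case* G, *with $\rho$ continuous, and let $\alpha>0$. Then $\theta$ has a continuous version if and only if $\gamma_x=0$ for all $x$. Its restriction to a countable dense set is almost surely bounded near every point of $S$ if and only if $\gamma_x<\infty$ for all $x$.*

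REMARK. For an irreducible continuous-time chain on a finite set with invariant law $\pi$, take for $L^x$ the occupation time of $x$ divided by $\pi(x)$. Then $d^2$ is the commute time. By Theorem 2.3(ii), for $t\ge D^2$ the expected largest relative error $E\max_x|L^x_{\tau(t)}/t-1|$ is of order $\gamma/\sqrt t+\gamma^2/t$. For reversible chains, Ding, Lee and Peres [5] showed that $\gamma^2$ is also the order of the cover time. That statement needs reversibility: the directed cycle with $N$ states and unit rates has mean cover time $N-1$, while $\gamma^2$ is of order $N\log N$.

## APPENDIX: PROOFS

We use the following standard fact on time changes (Section 65 of [15]). Let $V$ be a finite set of regular points, and time-change $Y$ by the right-continuous inverse of $\sum_{x\in V}L^x$. The result is a continuous-time Markov chain on $V$, possibly killed, whose occupation times are the time-changed local times. It is called the *trace* on $V$.

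Call a countable family $(L^x)_{x\in\Psi}$ of continuous nondecreasing processes *balanced* if, for every finite $V\subset\Psi$, this time change turns $(L^x)_{x\in V}$ into the occupation times of an irreducible chain without killing for which counting measure is invariant. The initial law is arbitrary. These properties of a chain pass to its traces on subsets, so it suffices to check them for sets $V$ containing a given point. The local times in Case R are balanced, because $x\mapsto E^oL^x_{\tau(1)}$ is invariant for the trace on any $V\ni o$.

Up to Proposition A.6 we fix a balanced family. For a nonempty finite set $A$ and $x\notin A$, let $s(x,A)$ be the mean holding time at $x$ of the trace on $A\cup\{x\}$. Put $d^2(x,y)=s(x,\{y\})$ and $d(x,x)=0$. This agrees with Definition 2.2.

LEMMA A.1. *Let $V\subset\Psi$ be finite. There is a Euclidean norm on the signed measures on $V$ of total mass zero such that $\|\delta_x-\delta_y\|=d(x,y)$ and, for nonempty $A\subset V$ and $x\in V\setminus A$,*

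$$s(x,A)\ge\operatorname{dist}^2\big(\delta_x,\operatorname{conv}\{\delta_y:y\in A\}\big).$$

PROOF. The generator $Q$ of the trace on $V$ is irreducible, with zero row and column sums. So each $\beta$ of mass zero equals $-Qf$ for some $f$, unique up to a constant. The formula

$$\|\beta\|^2=\sum_z\beta(z)f(z)=\tfrac12\sum_{z\ne w}Q(z,w)(f(z)-f(w))^2$$

defines a Euclidean norm.

Let $f(z)$ be the mean time that the chain started at $z$ spends at $x$ before entering $A$. Then $f\ge0$, $f=0$ on $A$, and $f(x)=s(x,A)$. The measure $-Qf$ equals $\delta_x$ off $A$, is nonpositive on $A$, and has mass zero. Hence $-Qf=\delta_x-\pi$ for a probability $\pi$ on $A$, and $\|\delta_x-\pi\|^2=f(x)$. This proves the inequality. The choice $A=\{y\}$ gives the identity. $\square$

With $-Qf=\beta$, the sum of $\sum_z\beta(z)L^z$ and $f$ evaluated along the chain is a martingale. Its predictable quadratic variation is $\sum_zL^z\sum_wQ(z,w)(f(w)-f(z))^2$. In Case R, stopping at $\tau(t)$ gives $E(X^x_t-X^y_t)^2=2t\,d^2(x,y)$, as announced.

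For $v>0$, put

$$\sigma_x(v)=\inf\{s:L^x_s\ge v^2\},\qquad Z_x(v,y)=\sqrt{L^y_{\sigma_x(v)}}.$$

Since local times are nondecreasing,

$$(2)\qquad Z_x(v,y)\ge v'>0\quad\Longrightarrow\quad Z_x(v,z)\ge Z_y(v',z)\ \text{ for all }z.$$

For $\lambda>0$, put also $\Delta_\lambda(x,y)=\sup_s|L^x_s\wedge\lambda-L^y_s\wedge\lambda|$. This truncation is due to Barlow [1].

LEMMA A.2. *For $x\ne y$ and $u\ge1$,*

$$(3)\qquad P\big(Z_x(v,y)\le v-u\,d(x,y)\big)\le e^{-u^2},$$

$$(4)\qquad P\big(\Delta_\lambda(x,y)>4u\sqrt\lambda\,d(x,y)\big)\le2e^{-u^2}.$$

PROOF. Write $d=d(x,y)$. The trace on $\{x,y\}$ jumps at rate $d^{-2}$ in both directions. Let $J$ be a compound Poisson process with unit rate and standard exponential jumps. Since $Ee^{aJ(r)}=\exp(ra/(1-a))$ for $a<1$, Chernoff's bound gives

$$(5)\qquad P\big(\pm(\sqrt{J(r)}-\sqrt r)\ge u\big)\le e^{-u^2}.$$

If the chain starts at $x$, then $Z_x(v,y)^2$ has the law of $d^2J(v^2/d^2)$. A start at $y$ adds a nonnegative term. This proves (3).

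For (4) we may assume $ud<\sqrt\lambda$, because $\Delta_\lambda\le\lambda$. Code the two states by $\xi=\pm1$. Then $M_s=\int_0^s\xi_r\,dr+d^2(\xi_s-\xi_0)/2$ is a martingale with jumps of size $d^2$ and $\langle M\rangle_s=d^2s$. After time $2\lambda$ one of the occupation times is at least $\lambda$, and the modulus of the truncated difference no longer increases. Hence $\Delta_\lambda(x,y)\le d^2+\sup_{s\le2\lambda}|M_s|$.

Put $r=3u\sqrt\lambda\,d\le3\lambda$. Bernstein's inequality gives

$$P\Big(\sup_{s\le2\lambda}|M_s|>r\Big)\le2\exp\Big(-\frac{r^2}{2d^2(2\lambda+r/3)}\Big)\le2e^{-u^2}.$$

Since $d^2\le u\sqrt\lambda\,d$, (4) follows. $\square$

The next lemma is the main step. It takes the place of Sudakov's minoration. Put $\kappa=10^{-3}$, and call a set *$a$-separated* if its distinct points are at distance at least $a$.

LEMMA A.3. *Let $V$ be an $a$-separated set of $m$ points, all within distance $2a$ of $x\in V$. If $1\le u\le\kappa\sqrt{\log m}$ and $v\ge2au$, then*

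$$P\Big(\max_{y\in V}Z_x(v,y)<v+\kappa a\sqrt{\log m}\Big)\le5e^{-u^2}.$$

PROOF. Occupation times accumulated before the first visit to $x$ only increase $Z_x$. So we may assume that the trace on $V$ starts at $x$.

*Step* 1: *points with long holding times.* Put $z_0=x$ and $A_i=\{z_0,\dots,z_i\}$. As long as possible, choose $z_i\in V$ such that $\delta_{z_i}$ is at distance more than $a/8$ from $\operatorname{conv}\{\delta_y:y\in A_{i-1}\}$. Suppose that this stops at $z_k$. Every $\delta_y$ with $y\in V$ is then within $a/8$ of a probability $\pi$ on $A_k$.

We now use Maurey's argument. The empirical measure of $64$ independent samples from $\pi$ has mean squared distance at most $(2a)^2/64$ from $\pi$. So each $\delta_y$ is within $3a/8$ of the empirical measure of some $64$ points of $A_k$. Distinct points of $V$ need distinct empirical measures, whence $m\le(k+1)^{64}$. Using $\log m\ge10^6$ and Lemma A.1, we obtain

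$$k\ge\tfrac12m^{1/64},\qquad s_i:=s(z_i,A_{i-1})\ge a^2/64\quad(1\le i\le k).$$

*Step* 2: *conditional laws.* Let $\mathcal G_i$ be generated by the trace on $A_i$, stopped when its occupation time of $x$ reaches $v^2$. Let $N_i$ be the number of sojourns of this stopped chain at $z_i$. Deleting these sojourns gives the stopped trace on $A_{i-1}$. Therefore

$$\mathcal G_{i-1}\subset\mathcal H_i:=\mathcal G_{i-1}\vee\sigma(N_i)\subset\mathcal G_i .$$

The $\sigma$-field $\mathcal H_i$ is determined by the jump sequence of the trace on $A_i$ and by its holding times at states other than $z_i$. The successive holding times at $z_i$ are independent of these data. So, given $\mathcal H_i$, the variable $Z_x(v,z_i)^2$ has the law of $s_i\Gamma_{N_i}$. Here $\Gamma_n$ denotes a gamma variable of shape $n$ and unit scale, and $\Gamma_0=0$.

We need two bounds for these variables:

$$(6)\qquad P(\Gamma_n\le n)\ge\tfrac12\quad(n\ge0),\qquad P(\sqrt{\Gamma_n}\ge\sqrt n+w)\ge e^{-11w^2}\quad(n\ge1,\ w\ge1).$$

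The first says that the median of a gamma law is at most its mean. For the second, $\sqrt{\Gamma_n}$ has density $g(r)=2r^{2n-1}e^{-r^2}/(n-1)!$. Stirling's bound gives $g(\sqrt n)\ge2/e$, and $(\log g)'(\sqrt n+r)\ge-4r-1$ for $r\ge0$. Hence $g(\sqrt n+r)\ge(2/e)e^{-2r^2-r}$. Integration over $r\in[w,w+1]$ gives the bound.

*Step* 3: *repeated trials.* Call $i$ *good* if $\sqrt{s_iN_i}>v-2au$. This event belongs to $\mathcal H_i$ and implies $N_i\ge1$. If $i$ is not good, then by (6) the conditional probability of $Z_x(v,z_i)\le v-2au$ is at least $1/2$. By (3), each index therefore fails to be good with probability at most $2e^{-u^2}$. By Markov's inequality, at least $k/2$ indices are good, except on an event of probability at most $4e^{-u^2}$.

Take $w=\sqrt{\log m}/40$ in (6). On the event that $i$ is good, with conditional probability at least $p=m^{-1/128}$ given $\mathcal H_i$,

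$$Z_x(v,z_i)\ge v-2au+aw/8\ge v+\kappa a\sqrt{\log m}.$$

Call this a success. The products over the good indices $i\le j$ of $1\{\text{no success at }i\}/(1-p)$ form a $(\mathcal G_j)$-supermartingale. So the probability of at least $k/2$ good indices and no success is at most

$$(1-p)^{k/2}\le\exp(-m^{1/128}/4)\le\exp(-(\log m)/512)\le e^{-u^2}.\qquad\square$$

We now combine scales. Put $\varepsilon=\kappa/20$. A *splitting* of a finite set $V$ consists of $a>0$, $m\ge2$, subsets $V_1,\dots,V_m$ of $V$, and points $y_i\in V_i$, such that

$$d(y_i,y_j)\ge a\quad(i\ne j),\qquad d(y_1,y_i)\le2a,\qquad\operatorname{diam}V_i\le\varepsilon a.$$

The $V_i$ are then proper subsets of $V$. Put $F(V)=0$ if $|V|\le1$, and otherwise define recursively

$$F(V)=\max_{\text{splittings}}\Big\{a\sqrt{\log m}+\min_iF(V_i)\Big\}.$$

This functional increases with $V$. Splitting into two points shows that $\operatorname{diam}V\lesssim F(V)$.

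LEMMA A.4. *For finite $V$, we have $\gamma(V,d)\lesssim F(V)$.*

PROOF. We use Talagrand's partitioning theorem (Theorem 2.9.1 of [16]) in the following form. Let $r\ge8$ be an integer, $c_0>0$, and $F\ge0$ an increasing functional on subsets of a finite metric space $V$. Suppose that

$$F\Big(\bigcup_{i\le m}V_i\Big)\ge c_0a\sqrt{\log m}+\min_{i\le m}F(V_i)$$

whenever $m\ge2$, the points $x_1,\dots,x_m$ are $a$-separated, and $\emptyset\ne V_i\subset B(x_i,2a/r)$. Then $\gamma(V,d)\le C(r,c_0)(F(V)+\operatorname{diam}V)$.

We check the hypothesis with $r=8/\varepsilon$ and $c_0=1/3$. Choose $y_i\in V_i$, and put $a_j=2^{j-1}a$. The set $R_0=\{y_1,\dots,y_m\}$ is $a_0$-separated, and $\operatorname{diam}V_i\le\varepsilon a_0$. Let $R_{j+1}$ be a maximal $a_{j+1}$-separated subset of $R_j$, and put

$$m_j=\max_{y\in R_{j+1}}|R_j\cap B(y,2a_j)|.$$

Then $|R_j|\le m_j|R_{j+1}|$, and $R_j$ is a singleton for large $j$. So $\log m\le\sum_{j\ge0}\log m_j$, and some $j$ satisfies $\log m_j\ge2^{-j-1}\log m$. The corresponding $m_j$ points and their sets $V_i$ form a splitting of $\bigcup_iV_i$ with parameter $a_j$. Finally, $a_j\sqrt{\log m_j}\ge a\sqrt{\log m}/3$. $\square$

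The next lemma is the usual generic chaining bound [16].

LEMMA A.5. *Let $\Delta$ be a random pseudometric on a countable metric space $(T,d)$, with $P(\Delta(x,y)>u\,d(x,y))\le2e^{-u^2}$ for all $u\ge1$. Then, for $u\ge1$, with probability at least $1-e^{-u^2}$,*

$$\Delta(x,y)\le12\big(\gamma(T,d)+u\,d(x,y)\big)\qquad\text{for all }x,y\in T.$$

*In particular, $\lim_{\eta\downarrow0}\sup_{d(x,y)\le\eta}\Delta(x,y)\le12\gamma(T,d)$ almost surely.*

PROOF. We may assume that $T$ is finite. Take optimal partitions, fix a point in each cell, and let $\pi_nx$ be the point fixed in $\Pi_n(x)$. Let $k\ge0$ be the least integer with $2^k\ge u^2$. At each level $n\ge k$ consider the pairs $(\pi_nx,\pi_{n+1}x)$. At level $k$ consider also the pairs $(\pi_kx,\pi_ky)$.

The probability that some pair at some level $n$ violates $\Delta\le3\cdot2^{n/2}d$ is at most $4\sum_{n\ge k}(4e^{-9})^{2^n}\le e^{-u^2}$. If none does, the triangle inequality gives $\Delta(x,y)\le12\gamma(T,d)+3\cdot2^{k/2}d(x,y)$. $\square$

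PROPOSITION A.6. *For a balanced family, put $\gamma=\gamma(\Psi,d)$, and suppose that $D=\operatorname{diam}(\Psi,d)$ is finite. Let $x\in\Psi$, $u\ge1$ and $v>0$.*

(i) *If $v\ge6uD$, then $P(\sup_yZ_x(v,y)<v+c\gamma-6uD)\le e^{-u^2}$.*

(ii) *If $\gamma<\infty$, put $b=48(\gamma+uD)$. With probability at least $1-e^{-u^2}$, we have $|L^y_s-L^x_s|\le b(v+b)$ for all $y\in\Psi$ and all $s$ with $L^x_s\le v^2$.*

PROOF. (i) By Lemma A.4 and monotone convergence, it suffices to prove the following. For finite $V$ with diameter $D_V$, and for all $x\in V$, $u\ge1$ and $v>0$ with $v\ge6uD_V$,

$$(7)\qquad P\Big(\max_{y\in V}Z_x(v,y)<v+\tfrac\kappa2F(V)-6uD_V\Big)\le e^{-u^2}.$$

We use induction on $|V|$, the case $|V|=1$ being trivial. Take an optimal splitting, and note that $a\le D_V$. Put $v_1=v-2uD_V\ge4uD_V$. By (3), $Z_x(v,y_1)\ge v_1$ except with probability at most $e^{-4u^2}$.

Suppose first that $\kappa\sqrt{\log m}<2u$. Then $\frac\kappa2F(V)\le\frac\kappa2F(V_1)+uD_V$. Apply (7) to $V_1$, with $(y_1,2u,v_1)$ in place of $(x,u,v)$. By (2), except with probability at most $2e^{-4u^2}$,

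$$\max_{y\in V}Z_x(v,y)\ge v_1+\tfrac\kappa2F(V_1)-12u\varepsilon D_V\ge v+\tfrac\kappa2F(V)-6uD_V .$$

Suppose next that $\kappa\sqrt{\log m}\ge2u$, and put $v_2=v_1+\kappa a\sqrt{\log m}$. By Lemma A.3, applied with $2u$, some $i$ satisfies $Z_{y_1}(v_1,y_i)\ge v_2$, except with probability at most $5e^{-4u^2}$. Put $u'=\sqrt{2\log m}$. Since

$$6u'\operatorname{diam}V_i\le\tfrac\kappa2a\sqrt{\log m}\le v_2,$$

we may apply (7) to *every* $V_i$, with $(y_i,u',v_2)$. The exceptional events have total probability at most $m\cdot m^{-2}\le e^{-4u^2}$. Using (2) twice, we find that, except with probability at most $7e^{-4u^2}$,

$$\max_{y\in V}Z_x(v,y)\ge v_2+\tfrac\kappa2\min_iF(V_i)-\tfrac\kappa2a\sqrt{\log m}=v_1+\tfrac\kappa2F(V).$$

As $7e^{-4u^2}\le e^{-u^2}$, this proves (7).

(ii) We may assume $b>0$. Put $\lambda=(v+b)^2$. By (4) and Lemma A.5, with the stated probability, $\Delta_\lambda(x,y)\le b(v+b)$ for all $y$. If $L^x_s\le v^2$, then $L^y_s\wedge\lambda\le v^2+b(v+b)<\lambda$. So the truncation has no effect. $\square$

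PROOF OF THEOREM 2.3. Part (i) is Proposition A.6 with $x=o$ and $v=\sqrt t$. The upper bound in (ii) follows by integrating Proposition A.6(ii), since $D\le\gamma$.

For the lower bound put $M_t=\sup_xX^x_t$, which is nonnegative because $X^o=0$. The process $X$ has stationary independent increments, so $EM_{36t}\le36EM_t$. We may thus assume $t\ge36D^2$.

If $c\gamma\ge12D$, then (i) with $u=1$ gives $M_t\ge c\gamma\sqrt t+c^2\gamma^2/4$ with probability at least $1-2/e$. Otherwise $\gamma\lesssim D$, and it suffices to show $EM_t\gtrsim\sqrt t\,D$. Choose $x$ with $d:=d(o,x)\ge D/3$. The variable $X^x_t$ has the law of $d^2J(t/d^2)-t$. It is centered, with variance $2td^2$ and fourth moment $12t^2d^4+24td^6\lesssim t^2d^4$. Hölder's inequality gives $E(X^x_t)^+\gtrsim\sqrt t\,d$, as required.

If $\gamma<\infty$, then (ii) shows that $X$ is bounded on $[0,t_0]\times\Psi$. If $\gamma=\infty$, then (i) gives $P(M_{nt_0}=\infty)>0$ for large $n$. By stationarity of the increments, $P(M_{t_0}=\infty)>0$. $\square$

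PROOF OF THEOREM 2.4. We first construct a balanced family near $x$. Let $U=\{y:\rho^2(x,y)<1/2\}$. This set is open, and $h(x,\cdot)>1/2$ on it. The function $h(x,\cdot)$ is continuous, because $|h(x,y)-h(x,w)|\le\rho^2(y,w)$.

Let $\zeta$ be an independent exponential time of rate $q$, with $\zeta=\infty$ if $q=0$. Run $Y$ from $z$ up to $\zeta$, and call this the first life. Follow it by infinitely many independent lives started at $x$, each life being reparametrized to occupy a unit time interval. For $y\in(\Psi\cap U)\cup\{x\}$, let $\tilde L^y$ be the accumulated local time at $y$, divided by $h(x,y)$.

Let $V\ni x$ be a finite set of such points. The trace of one life on $V$ is a killed chain. Its generator $Q^\dagger$ has Green matrix

$$(-Q^\dagger)^{-1}(w,y)=g(w,y):=h(w,y)/h(x,y).$$

The chain restarted at $x$ is irreducible, with generator $Qf=Q^\dagger f-f(x)Q^\dagger\mathbf 1$. Since $g(x,\cdot)=1$, we have $\mathbf 1^{\mathsf T}Q^\dagger=-\delta_x$, and hence $\mathbf 1^{\mathsf T}Q=0$. So $\tilde L$ is balanced.

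The function $f=g(\cdot,y)-g(\cdot,w)$ vanishes at $x$, so $-Qf=\delta_y-\delta_w$. By the proof of Lemma A.1, the metric of $\tilde L$ is given by

$$d^2(y,w)=f(y)-f(w)=\frac{1-h(w,y)}{h(x,y)}+\frac{1-h(y,w)}{h(x,w)}.$$

Each numerator is at most $\rho^2(y,w)$, and their sum is at least $\rho^2(y,w)$. Therefore

$$(8)\qquad\rho\le d\le2\rho .$$

Let $U_n\subset U$ be a decreasing base of open neighborhoods of $x$, and put $\Psi_n=(\Psi\cap U_n)\cup\{x\}$. The $d$-diameters of these sets tend to zero. Since $\rho$ is continuous and $\Psi$ is dense, $\gamma(\Psi_n,\rho)=\gamma(U_n,\rho)$. By (8), $\gamma(\Psi_n,d)$ decreases to a limit in $[\gamma_x,2\gamma_x]$.

Apply Proposition A.6 on $\Psi_n$, let $n\to\infty$, and then let $u\to\infty$. Put $b=96\gamma_x$. We find that almost surely, for all rational $v>0$ and all $s$,

$$\limsup_{y\to x}\sqrt{\tilde L^y_s}\ge v+c\gamma_x\quad\text{if }\tilde L^x_s\ge v^2,$$

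$$\limsup_{y\to x}|\tilde L^y_s-\tilde L^x_s|\le b(v+b)\quad\text{if }\tilde L^x_s\le v^2 .$$

When $\tilde L^x_s>0$, let $v$ tend to $(\tilde L^x_s)^{1/2}$ from below in the first line and from above in the second. Note that, for $\ell\ge0$, the inequality $|\ell-v^2|\le b(v+b)$ implies $|\sqrt\ell-v|\le2b$. Since $h(x,y)\to1$ as $y\to x$, this proves the assertion for $T_x<s<\zeta$. The restriction $s<\zeta$ can be removed, because $\zeta$ is independent of $Y$ and exceeds any given number with positive probability. $\square$

PROOF OF THEOREM 2.5. Suppose that a jointly continuous version exists. Let $y_n\to x$, and work under $P^x$. Since $L^x_s>0$ for all $s>0$, continuity gives $T_{y_n}\to0$ almost surely. Let $R_n$ be the first hitting time of $x$ after $T_{y_n}$. As $x$ is visited at arbitrarily small positive times, $R_n\to0$ almost surely. By the strong Markov property,

$$h(x,y_n)h(y_n,x)=E^x[e^{-qR_n};R_n<\infty]\to1 .$$

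Thus $\rho$ is continuous, and the lower bound in Theorem 2.4 gives $\gamma_x=0$ for all $x$.

Conversely, suppose that $\gamma_x=0$ for all $x$. Then $\rho$ is continuous, since $\gamma$ dominates the diameter. Fix a countable dense set $\Psi$ and a starting point $z$. Given $x$, construct $U$ and $\tilde L$ as in the preceding proof, and choose an open neighborhood $U'\subset U$ of $x$ with $\gamma(U',\rho)<\infty$. By Proposition A.6(ii), the values of $\tilde L^y$, $y\in\Psi\cap U'$, at the end of the first life are bounded almost surely.

For each $\eta>0$, the set $U'$ is covered by countably many open subsets $O$ with $\gamma(O,\rho)\le\eta$. Apply (4), (8) and Lemma A.5 on each $\Psi\cap O$. Almost surely, the map $y\mapsto\tilde L^y\wedge\lambda$, with values in the bounded continuous functions of time, has oscillation at most $C\sqrt\lambda\,\eta$ along $\Psi$ at every point of $U'$. Let $\eta\downarrow0$ along a sequence, and let $\lambda$ run through the integers. It follows that $y\mapsto L^y_{\cdot\wedge\zeta}$ extends continuously from $\Psi\cap U'$ to $U'$, almost surely.

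Countably many sets $U'$ cover $S$, and $\zeta$ can be removed as before. Hence, for every $z$, the map $y\mapsto L^y$ from $\Psi$ to $C(\mathbb R_+)$ extends continuously to $S$, $P^z$-almost surely. Let $\hat L$ be this extension when it exists, and zero otherwise. The same argument with $\Psi\cup\{x\}$ in place of $\Psi$ shows that $\hat L^x=L^x$ $P^z$-almost surely. $\square$

PROOF OF COROLLARY 2.6. (a) $\Rightarrow$ (b). Suppose that $\gamma(B_n,d)\ge\beta>0$ for balls $B_n=B(x_n,\delta_n)$ with $\delta_n\to0$. Put $\eta=\min(c\beta/4,1/2)$, with $c$ from Proposition A.6, and fix an integer $I$. By that proposition, with probability tending to one,

$$\sup_{y\in B_n}Z_{x_n}(i\eta,y)\ge(i+2)\eta\qquad\text{for }i=1,\dots,I.$$

If in addition $\eta^2\le L^{x_n}_{\tau(1)}<I^2\eta^2$, then by monotonicity the oscillation of $y\mapsto(L^y_{\tau(1)})^{1/2}$ on $B_n$ is at least $\eta$.

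The variable $L^{x_n}_{\tau(1)}$ has mean $1$ and variance at most $2D^2$. By the Paley–Zygmund and Markov inequalities, for large $I$ the additional event has probability bounded away from zero, uniformly in $n$. This contradicts (a).

(b) $\Rightarrow$ (a) and (c). Given $\beta>0$, choose $\delta$ such that every ball of radius $\delta$ has $\gamma\le\beta$. Cover $\Psi$ by $N$ balls of radius $\delta/2$. In particular, $\gamma(\Psi,d)<\infty$. Choose $u\ge1$ with $Ne^{-u^2}\le\beta$, and put $\eta=\min(\delta/2,\beta/u)$. By (4) and Lemma A.5 on the doubled balls,

$$P\Big(\sup_{d(x,y)\le\eta}\Delta_\lambda(x,y)>96\beta\sqrt\lambda\Big)\le\beta\qquad\text{for every }\lambda>0.$$

Since $\sup_xL^x_{\tau(1)}<\infty$ almost surely, (a) follows.

For (c) take $\lambda=2nt_0$. By Theorem 2.3(ii), $P(\sup_xL^x_{\tau(nt_0)}>\lambda)\to0$. The last display therefore gives asymptotic equicontinuity of $n^{-1/2}X^x_{nt}$ in $x$, uniformly in $t\le t_0$. On a finite subset of $\Psi$, the process $X$ is a centered square-integrable Lévy process, to which the invariance principle applies. Now (c) follows from Theorems 1.5.4 and 1.5.6 of [17].

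(c) $\Rightarrow$ (d). A tight Gaussian element of $\ell^\infty(\Psi)$ has uniformly continuous paths for its standard deviation metric; see Example 1.5.10 of [17]. Apply this to the limit at time $t_0$.

(d) $\Rightarrow$ (b). The process $G$ is bounded, so its supremum is integrable. By dominated convergence, $E\sup_{d(x,y)\le\delta}|G_x-G_y|\to0$ as $\delta\downarrow0$. The majorizing measure theorem gives (b). $\square$

PROOF OF COROLLARY 2.7. Fix $x$ and a finite set $V\ni x$. Let $Q$ be the generator of the trace on $V$ of $Y$ killed at $\zeta$, so that $H=(-Q)^{-1}$. Let $H'$ be the Green matrix on $V\setminus\{x\}$ of this chain killed also at $x$, and let $\Lambda'$ be the corresponding part of $\Lambda$. Since $H(x,x)=1$, Cramer's rule gives

$$\det(I+H\Lambda)=\det(I+H'\Lambda')\big/(\Lambda-Q)^{-1}(x,x).$$

Let $\tau$ be the inverse local time at $x$. Then $P^x(\tau(t)<\zeta)=e^{-t}$. By the Markov property, the Laplace transform of $(L^y_{\tau(t)})_{y\in V}$ given $\tau(t)<\zeta$ has the form $e^{-t\Phi(\lambda)}$. The Feynman–Kac formula gives

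$$(\Lambda-Q)^{-1}(x,x)=\int_0^\infty e^{-t-t\Phi(\lambda)}\,dt=\frac1{1+\Phi(\lambda)}.$$

Consequently $\theta$ has on $V$ the law of an independent sum $\theta'+\Xi$. Here $\theta'\ge0$ is $\alpha$-permanental with kernel $H'$, and $\theta'_x=0$. The process $\Xi$ is obtained by drawing $t$ with the law of $\Gamma_\alpha$, and then drawing $L_{\tau(t)}$ under $P^x(\,\cdot\mid\tau(t)<\zeta)$.

Thus $\sup_y(\sqrt{\theta_y}-\sqrt{\theta_x})$, over any countable set, stochastically dominates the same quantity for $\Xi$. By Theorem 2.4, along any countable dense set,

$$\limsup_{y\to x}\sqrt{\theta_y}\ge\sqrt{\theta_x}+c\gamma_x\qquad\text{almost surely.}$$

This proves both necessity assertions.

For sufficiency take $V=\{x,y\}$, and write $\rho=\rho(x,y)$. Then $H'=\rho^2$ and $\Phi(\lambda)=\lambda_x+(1-\rho^2)\lambda_y/(1+\rho^2\lambda_y)$. So we may write

$$\theta_y=\rho^2(\Gamma_\alpha+J(r)),\qquad r=(1-\rho^2)\theta_x/\rho^2,$$

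with $\theta_x$, $\Gamma_\alpha$ and $J$ independent. It follows that

$$|\sqrt{\theta_y}-\sqrt{\theta_x}|\le\rho\Big(\sqrt{\Gamma_\alpha}+|\sqrt{J(r)}-\sqrt r|+\sqrt{\theta_x}\Big).$$

By (5), there is a constant $C_\alpha$ such that Lemma A.5 applies to $\Delta(x,y)=|\sqrt{\theta_y}-\sqrt{\theta_x}|/C_\alpha$ and the metric $\rho$. If all $\gamma_x$ are finite, a countable cover by open sets with finite $\gamma$ gives local boundedness. If all $\gamma_x$ vanish, the covering argument in the proof of Theorem 2.5 gives a continuous version. $\square$
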